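# A Conditional Lower Bound for Gradient-Consistent Decomposable Smoothing in Nonconvex Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized barrier method of Borges, Sagastizábal and Solodov smooths a two-stage stochastic program one scenario at a time. Their gradient consistency result requires convexity. We ask whether any scenario-wise smoothing can remove this restriction for linear recourse whose cost and right-hand side are affine in the first-stage variable. We consider smoothings of accuracy $O(\varepsilon)$ that can be evaluated in time polynomial in the data size, in $\log(1/\varepsilon)$ and in the number of requested digits. Constants may be exponential in the data size. Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no such smoothing has both a gradient Lipschitz constant polynomial in $1/\varepsilon$ and a consistency error bounded by a positive power of $\varepsilon$. Two first-stage variables and three scenarios suffice. The impossibility extends to Lipschitz constants $\exp(O(\log^\kappa(1/\varepsilon)))$ with $\kappa<3/2$. We also construct a smoothing that achieves a power rate with $\kappa=2$.

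**keywords** Smoothing Techniques, Gradient Consistency, Scenario Decomposition, Nonconvex Stochastic Programming, Lower Bounds.

**AMS** 90C15 90C31 90C60 49J52.

## 1 Introduction and motivation

This work concerns the limits of smoothing methods that preserve scenario decomposition. Consider the expected recourse function

$$
f(x)=\sum_{s=1}^S p_s v_{P_s}(x)\quad\text{for}\quad
v_P(x):=\begin{cases}\min\ (q+Dx)^\top y\\ \text{s.t. }\ Wy=h-Tx,\ \ y\ge0,\end{cases}\tag{1}
$$

where $x\in\mathbb R^n$ and $P=(W,h,T,q,D)$. This is linearly bi-parameterized recourse [LCPS20], and $v_P$ need not be convex.

Borges, Sagastizábal and Solodov [BSS21] replace each $v_{P_s}$ by a smooth function, obtained from one barrier problem that involves only the data of scenario $s$. They prove an $O(\varepsilon)$ error bound and, with Tikhonov regularization, local boundedness of the gradients. For the variant that retains the penalty term, they also prove *gradient consistency* [Che12] when the value function and its smoothing are convex [BSS21, Lemma 3]. This property says that limits of smoothed gradients are Clarke subgradients. It ensures that stationary points of the approximations accumulate only at stationary points of the original problem.

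Without convexity, kinks of different scenarios can cancel in (1). Their smoothings, built independently, must then cancel as well. Convolution with a fixed kernel does this [ENW95], but it requires integration. One would like a method that is as consistent as convolution and, like an interior-point method, costs only a polynomial in $\log(1/\varepsilon)$.

We show that any such method must have very large curvature. Write $\varepsilon=2^{-k}$, and ignore factors exponential in the data size. Suppose that a polynomial-time scenario-wise smoothing has accuracy $\varepsilon$, gradient Lipschitz constant $2^{O(k^\kappa)}/\varepsilon$, and consistency error $2^{-\Omega(k^\alpha)}$, where $0<\alpha\le1$. Theorem 1 shows that $\kappa\ge3\alpha/2$, provided $n\ge2$ and $\mathrm{NP}\not\subset\mathrm{P/poly}$. Theorem 2 attains $\kappa=2\alpha$, unconditionally, for rational $\alpha$. In particular, under the same provisos:

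- With the usual curvature $O(1/\varepsilon)$ of [Nes05a; BT12], no exponent $\alpha>0$ is possible.
- With curvature polynomial in $1/\varepsilon$, the exponent $\alpha=1/2$ is possible and no $\alpha>2/3$ is.
- For a consistency error bounded by a power of $\varepsilon$, quasi-polynomial curvature is necessary and sufficient.

We do not settle the range $3\alpha/2\le\kappa<2\alpha$. Sampling methods whose cost is polynomial in $1/\varepsilon$ fall outside our model.

Regarding related work, it is observed in [LLWW25] that the upper smoothing of [BSS21] can destroy convexity. Lagrangian derivatives need not be Clarke subgradients, although for qualified definable problems they form a conservative field [BPT26]. Limits of gradients of definable smoothings are studied in [Sch24], and sufficient conditions for consistency are given in [AT24]. These works do not exclude a better method.

Lower bounds for general smoothing procedures appear in [KS21; JKLSZ23; Kor26]. They are oracle bounds driven by the dimension, and do not cover methods that read the problem data. Indeed, [JKLSZ23] bypasses them for networks in which every unit has its own bias variable. Our bound holds in the plane, with full access to the data.

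Closest to our result are the #P-hardness of integrating a linear recourse function over an interval [Buc26] and the NP-hardness of testing Clarke stationarity [TS25]. The first concerns one particular smoothing operation. The second concerns membership in a subdifferential, while a smoothing only has to approximate one element of it. Theorem 2 shows that neither result rules out efficient consistent smoothing by itself.

Section 2 defines the model. Section 3 contains the main estimate, on smoothings of the functions $|x_2-tx_1|$. Section 4 encodes Boolean circuits in recourse functions. The lower bound is proved in Section 5, and the consistent scheme is built in Section 6.

## 2 The setting and the class of smoothings

Throughout, $\log$ has base 2 and $\mathbb B$ is the closed Euclidean unit ball.

### 2.1 Blanket assumptions

A *scenario* is a rational tuple $P=(W,h,T,q,D)$ with the following properties, which imply the blanket assumptions of [BSS21]:

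1. The rows of $W$ are linearly independent.
2. For every $x$, the problem in (1) has a feasible point $y>0$.
3. For every $x$, its solution set is nonempty and bounded.

The *size* $N$ of $P$ is the sum of $n$, the two dimensions of $W$, and the numbers $\lceil\log(|a|+b)\rceil$ over all entries $a/b$ of the data, written in lowest terms with $b\ge1$.

For a basis $\mathcal B$, let $R_{\mathcal B}$ be the polyhedron of parameters at which $\mathcal B$ is primal and dual feasible. These polyhedra cover $\mathbb R^n$, and on $R_{\mathcal B}$ the function $v_P$ equals a quadratic polynomial $\pi_{\mathcal B}$. Every minor of the data, multiplied by the product of all denominators, is an integer of modulus at most $\prod(|a|+b)\le2^N$. Cramer's rule therefore gives two facts:

- $R_{\mathcal B}$ is described by inequalities with integer coefficients of modulus at most $2^N$.
- The coefficients of $\pi_{\mathcal B}$, and hence the Lipschitz constant of $v_P$ on $[-4,4]^n$, are at most $2^{O(N)}$.

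### 2.2 Smoothing schemes and rates of consistency

Fix $n$ and $\kappa\ge0$. A *scheme of order $\kappa$* assigns a $C^1$ function $\sigma_P^\varepsilon$ to each scenario $P$ and each $\varepsilon=2^{-k}$, $k=1,2,\dots$, so that for some constant $C$:

**(S1)** $|\sigma_P^\varepsilon-v_P|\le2^{CN}\varepsilon$ on $2\mathbb B$.

**(S2)** $\nabla\sigma_P^\varepsilon$ is Lipschitz on $2\mathbb B$ with constant $2^{C(N+k^\kappa)}/\varepsilon$.

**(S3)** For rational $x\in2\mathbb B$, the value $\sigma_P^\varepsilon(x)$ can be computed within $2^{-b}$ in time polynomial in $N$, $k$, $b$ and the bit length of $x$.

The smoothed version of (1) is $f^\varepsilon:=\sum_sp_s\sigma_{P_s}^\varepsilon$.

Let $\partial_\eta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\eta$ of $x$ [Gol77]. Let $\partial_\infty f$ be the convex hull of the Clarke subgradients at all points. A scheme is *consistent with exponent* $\alpha\in(0,1]$ if there is $C$ such that, for every program (1) with scenarios of size at most $N$, every $k$ and every $x\in\mathbb B$,

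$$
\operatorname{dist}\big(\nabla f^\varepsilon(x),\partial_\eta f(x)\big)\le\eta\quad\text{for }\eta=2^{CN-k^\alpha/C}.\tag{2}
$$

This is gradient consistency with a rate. The case $\alpha=1$ is a power rate in $\varepsilon$.

**Example 1** Consider the scenarios

$$
|b^\top x|=\min\{y_1+y_2:\ y_1-y_2=b^\top x,\ y\ge0\}\tag{3}
$$

and, for $n=1$, $-|x|=\min\{x(y_1-y_2):y_1+y_2=1,\ y\ge0\}$. Their upper smoothings in [BSS21], without the Tikhonov term, are $\varepsilon+\sqrt{\varepsilon^2+(b^\top x)^2}$ and $\varepsilon-\sqrt{\varepsilon^2+x^2}$. These functions satisfy (S1)–(S3) with $\kappa=0$. With $b=2$ and probabilities $1/3$ and $2/3$ we have $f\equiv0$, but $(f^\varepsilon)'(\varepsilon)=4/(3\sqrt5)-\sqrt2/3>0$ for every $\varepsilon$.

**Remark 1** A power rate is easy to obtain in each of the following situations.

(a) *Convexity.* Suppose that $f$ and $f^\varepsilon$ are convex and differ by at most $a<1/4$ on $2\mathbb B$. Minimizing $f(z)-\nabla f^\varepsilon(x)^\top z+\frac12\|z-x\|^2$ over $2\mathbb B$ gives the inequality in (2) with $\eta=2\sqrt a$.

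(b) *No time bound.* Convolution with a smooth probability density supported in $\varepsilon\mathbb B$, obtained by scaling a fixed one, satisfies (S1) and (S2) with $\kappa=0$. It gives $\nabla f^\varepsilon(x)\in\partial_\varepsilon f(x)$.

(c) *One variable.* For $n=1$, the quadratic B-spline series with coefficients $v_P(i\varepsilon)$, $i\in\mathbb Z$, is a scheme of order 0. It is linear in $v_P$, and $(f^\varepsilon)'(x)$ is a convex combination of nearby difference quotients of $f$.

## 3 Technical bounds

In this section $n=2$, the constants in $O(\cdot)$ are absolute, and $C_0$ is an absolute constant chosen large relative to them. Fix integers $\nu\ge C_0$ and $d\ge C_0\nu$, and put

$$
Q=2^\nu,\qquad\delta=2^{-d},\qquad m=d^2,\qquad\tau=2^{-10m},\qquad J=\{0,\dots,2^m-1\}.
$$

For $j=-1,\dots,2^m$, let $t_j=j2^{-m}$ and $\ell_j(x)=x_2-t_jx_1$. The map $j\mapsto\ell_j(x)$ is affine, and every affine function of $j$ arises from exactly one point $x$.

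We are given functions $H_j$ with $L$-Lipschitz gradients on $\mathbb B$. Writing $\rho_j:=\partial_2H_j$, we assume that for some $0<a\le2^{-2m}$,

$$
\big|H_j-|\ell_j|\big|\le a,\qquad|\rho_j|\le2,\qquad|\partial_1H_j+t_j\rho_j|\le\tau\quad\text{on }\mathbb B.\tag{4}
$$

Integration along a segment gives

$$
|H_j(x')-H_j(x)|\le2|\ell_j(x'-x)|+\tau\|x'-x\|.\tag{5}
$$

Set $B_j:=H_{j-1}-2H_j+H_{j+1}$ for $j\in J$. For the rest of the section we also make the following sparsity assumption: for all $x,x'\in\frac12\mathbb B$,

$$
|B_j(x')-B_j(x)|\le\tau\|x'-x\|\quad\text{for all but at most }Q\text{ indices }j\in J.\tag{6}
$$

Our aim is to show that (6) forces $aL$ to be large. We do so by following the kinks of many $H_j$ at once into ever smaller intervals.

**Lemma 1 (Piecewise Structure)** *For $x,x'$ in the interior of $\frac12\mathbb B$, the set $J$ splits into $O(Q)$ intervals, called pieces, with the following property. On each piece, $\rho_j(x)$ and $\rho_j(x')$ are within $O(4^m\tau)$ of constants, and $H_j(x')-H_j(x)$ is within $O(4^m\tau\|x'-x\|)$ of an affine function of $j$.*

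*Proof* Letting $x'\to x$ along the axes in (6) shows that $|\partial_1B_j(x)|$ and $|\partial_2B_j(x)|$ are at most $\tau$ for all but $2Q$ indices. At the other indices, by (4), the second differences in $j$ of both $\rho_j(x)$ and $t_j\rho_j(x)$ are $O(\tau)$. The latter equals $t_{j-1}$ times the former plus $2^{1-m}(\rho_{j+1}(x)-\rho_j(x))$. Hence $\rho_{j+1}(x)-\rho_j(x)=O(2^m\tau)$.

The same holds at $x'$. Cut $J$ at all exceptional indices, including those of (6), and sum the differences. □

When $\ell_j(x)<\ell_j(x')$, call $I_j=[\ell_j(x),\ell_j(x')]$ the *window* of the pair $(x,x')$. Define its secant slope and its *bend* by

$$
\bar\rho_j=\frac{H_j(x')-H_j(x)}{|I_j|},\qquad E_j=\max\{|\rho_j(x)-\bar\rho_j|,\ |\rho_j(x')-\bar\rho_j|\}.
$$

For a point $z$, let $A_{j,z}(s)=H_j(z)+\rho_j(z)(s-\ell_j(z))$. Evaluation at the two ends of $I_j$ gives

$$
\max_{I_j}|A_{j,x'}-A_{j,x}|=E_j|I_j|,\qquad|(A_{j,x'}-A_{j,x})'|\le2E_j.\tag{7}
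$$

A *state* $(x,x',U,w,\Delta)$ consists of a pair, a set $U\subset J$ with $|U|\ge2$, and numbers $w,\Delta>0$ such that

$$
I_j\subset[-4a,4a],\qquad w\le|I_j|\le4w,\qquad E_j\ge\Delta\qquad\text{for all }j\in U.
$$

Its *weight* is $\Omega=\Delta^6|U|2^{-m}$. The state is *heavy* if $\Omega\ge2^{-m/10}$.

If $|\ell_j(u)|\le r$ for two distinct indices, then $\|u\|=O(2^mr)$. Thus every state has $\|x\|=O(2^{-m})$ and $\|x'-x\|=O(2^mw)$. All auxiliary points used below are within $O(2^mw)$ of $x$, so they lie in the interior of $\frac12\mathbb B$. By (5), $|\bar\rho_j|\le3$ on $U$, and hence $\Delta\le5$. A heavy state therefore satisfies

$$
\Delta\ge2^{-m/60},\qquad|U|\ge2^{4m/5}.\tag{8}
$$

The next step intersects tangent lines, as in sandwich approximation [Rot92]. Its value here is that the intersection point is essentially affine in $j$ on each piece, so few indices are lost.

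**Lemma 2 (One Move)** *Let a heavy state and finite sets $Z_j\subset\mathbb R$, $j\in U$, be given. There is a new state with $U'\subset U$, with $\delta^2w\le w'\le\delta w$, and with windows contained in the old ones, such that one of the following holds:*

*(A) $\Omega'\ge Q^{-2}\Omega$.*

*(B) $\Omega'\ge\delta^{27}\Omega$, and for each $j\in U'$ the number of points of $Z_j$ in the interior of the window is at most half of what it was.*

*Proof* Put $F_j=A_{j,x'}-A_{j,x}$. On each piece, Lemma 1 provides an approximation $\tilde F_j(s)$ that is jointly affine in $(j,s)$. Its error on $I_j$ is $O(8^m\tau w)\le\delta^2\Delta w$, by (8).

Let $c_j$ minimize $|\tilde F_j|$ on $I_j$, taking the left end if $\tilde F_j$ is constant. Then $c_j$ is one of the two ends or the zero of $\tilde F_j$, and each of these is affine in $j$ on the piece. Keeping a fraction $1/O(Q)$ of $U$, we may assume that $c_j=\ell_j(z)$ for a single point $z$.

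Divide $I_j$ at those points $\ell_j(z+i\delta^2we_2)$, $i\in\mathbb Z$, that lie in it at distance at least $\delta^2w$ from both ends. This gives at most $4\delta^{-2}$ cells, with lengths in $[\delta^2w,2\delta^2w]$. Each cell is the window of a pair from a list of $O(\delta^{-2})$ pairs that does not depend on $j$. Call a cell *active* if its bend is at least $\delta^4\Delta$. For each $j$ we use the first applicable case.

*Case 1: two cells are active.* Of these two, choose one whose interior has no more points of $Z_j$ than the other. Take $(w',\Delta')=(\delta^2w,\delta^4\Delta)$.

*Case 2: some cell has bend at least $\delta^{-1/2}\Delta$.* Choose it, and take $(w',\Delta')=(\delta^2w,\delta^{-1/2}\Delta)$.

*Case 3: neither holds.* The function $F_j$ is the sum of the corresponding differences over all cells. By (7), the inactive cells together contribute at most $8\delta^2\Delta$ to its slope and at most $32\delta^2\Delta w$ to its modulus on $I_j$. Since $\max_{I_j}|F_j|\ge\Delta w$, exactly one cell is active. On that cell,

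$$
|F_j|\le2\delta^{3/2}\Delta w+32\delta^2\Delta w\le3\delta^{3/2}\Delta w.
$$

It follows that $|F_j'|\ge\Delta/5$ and $|F_j(c_j)|\le4\delta^{3/2}\Delta w$. So the active cell lies within $35\delta^{3/2}w<\delta w$ of $c_j$.

Choose the union of the cells that meet $(c_j-\delta w,c_j+\delta w)$. Its length is in $[\delta w,4\delta w]$. It is the window of one of four pairs, starting at $x$ or $z-\delta we_2$ and ending at $x'$ or $z+\delta we_2$. The values of $\rho_j$ at its ends differ by at least $\Delta/5-8\delta^2\Delta\ge\Delta/8$. We may thus take $(w',\Delta')=(\delta w,\Delta/16)$.

Keep the indices in the most frequent case, and then those with the most frequent chosen pair. In the three cases the weight is multiplied by at least $\delta^{26}/O(Q)$, $\delta^{-1}/O(Q)$ and $1/O(Q)$, respectively. The first gives (B) and the other two give (A). By (8), $|U'|\ge\delta^3|U|\ge2$. □

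Moves of type (B) are expensive. The next lemma uses (6) once more to limit their number.

**Lemma 3 (One Round)** *From a state of weight $\Omega\ge2^{-m/20}$ one can obtain a state with $w'\le2^{-m/30}w$ and $\Omega'\ge2^{-55\nu d}\Omega$.*

*Proof* The weight factors incurred below have product at least $2^{-55\nu d}\ge2^{-m/20}$, so all intermediate states are heavy.

*Making $U$ an interval.* Each $j\in U$ satisfies one of the four inequalities

$$
\pm\big[H_j(x')-H_j(x)-\rho_j(z)\ell_j(x'-x)\big]\ge\Delta\,\ell_j(x'-x),\qquad z\in\{x,x'\}.
$$

Keep a fraction $1/O(Q)$ of the indices, lying in one piece and satisfying the same inequality. Between the first and last of them, both sides are affine in $j$ up to $O(8^m\tau w)$. All intermediate indices therefore have bend at least $\Delta/2$. The conditions on the windows also persist, being affine in $j$. At the cost of a factor $1/O(Q)$ in weight, we may assume that $U$ is an interval.

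*Choosing the sets $Z_j$.* Let $R=|U|$ and $\zeta=w/R$. Define

$$
G(j,i)=H_j(x+i\zeta e_2)-H_j(x),
$$
$$
\Gamma_e(j,i)=G(j+1,i+e)-2G(j,i)+G(j-1,i-e),\qquad e\in\{-1,0,1\}.
$$

The rectangle $U\times\{0,\dots,4R\}$ meets $O(R)$ lattice lines of the form $i=b+ej$. For each of them, let $z$ be the point with $\ell_j(z-x)=(b+ej)\zeta$ for all $j$. Then $\|z-x\|=O(2^mw)$. By (5), at the points of this line in the rectangle,

$$
\Gamma_e(j,b+ej)=B_j(z)-B_j(x)+O(2^m\tau w).
$$

By (6), all three quantities $\Gamma_e$ are $O(2^m\tau w)$ outside a set of $O(QR)$ points of the rectangle. Now use the identity

$$
2[G(j,i+1)-2G(j,i)+G(j,i-1)]=\Gamma_1(j,i)+\Gamma_{-1}(j,i)-\Gamma_0(j,i+1)-\Gamma_0(j,i-1).
$$

Its left side is $O(2^m\tau w)$ for all but $O(QR)$ pairs with $j\in U$ and $0<i<4R$. Let $Z_j$ consist of the numbers $\ell_j(x)+i\zeta$ for the exceptional pairs. After discarding at most half of $U$, we have $|Z_j|=O(Q)<2^{2\nu}$ on $U$.

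*Moving.* Apply Lemma 2 up to $\lfloor d/20\rfloor$ times, stopping early if (B) has occurred $2\nu$ times. The weight is multiplied by at least $2^{-\nu d/10-54\nu d}$. If all moves are made, then $w'\le2^{-m/30}w$ and we are done.

Otherwise we reach a state $(z,z',U',w',\Delta')$ with $w'\ge2^{-m/10}w$ whose windows have no point of $Z_j$ in their interiors. On the lattice points of such a window, $G(j,\cdot)$ is affine up to $O(R^22^m\tau w)=O(\zeta)$. By (5), $H_j(u)$ is within $O(\zeta)$ of one affine function of $\ell_j(u)$ whenever $\ell_j(u)$ is in the window and $\|u-x\|=O(2^mw)$.

Put $w''=2^{-m/5}w$. By (8), the secant slopes of the three pairs

$$
(z,z'),\qquad(z,z+w''e_2),\qquad(z'-w''e_2,z')
$$

differ by $O(\zeta/w'')=O(2^{-3m/5})\le\Delta'/2$. For each $j\in U'$, one of the last two pairs thus has bend at least $\Delta'/2$. Keeping the more frequent pair costs a factor $2^{-7}$ in weight and gives the required state. □

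**Proposition 1 (Sparsity Forces Large Curvature)** *Conditions (4) and (6) imply that $\log(aL)>d^3/(C_0\nu)$.*

*Proof* By (4), the pairs $(-4ae_2,0)$ and $(0,4ae_2)$ have secant slopes at most $-1/2$ and at least $1/2$, respectively. The number $\rho_j(0)$ differs from one of these slopes by at least $1/2$. This gives a state with $w=4a$, $\Delta=1/2$ and $|U|\ge2^{m-1}$, of weight at least $2^{-7}$.

We can apply Lemma 3 a total of $r=\lfloor d/(2000\nu)\rfloor$ times, since the weight stays above $2^{-m/20}$. The final state is heavy and has $w\le4a2^{-rm/30}$. Taylor's inequality and (4) give

$$
2^{-m/60}\le\Delta\le\frac{L\|x'-x\|^2+\tau\|x'-x\|}{w}=O(4^mLw+2^m\tau).
$$

Hence $Lw\ge2^{-3m}$, so $\log(aL)\ge rm/30-3m-2$. This exceeds $d^3/(C_0\nu)$ when $C_0$ is large. □

## 4 Recourse functions that encode Boolean circuits

A *max-circuit* computes a function of $(x_1,x_2)$ using gates $g+g'$, $-g$ and $\max(g,g')$.

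**Lemma 4 (Circuits as Scenarios)** *From a max-circuit with $M\ge1$ gates one can construct, in polynomial time, a scenario of size $O(M)$ whose value function is the function computed by the circuit.*

*Proof* Write each gate as $g=g^+-g^-$, starting from $x_i^\pm=\max(\pm x_i,0)$ and using

$$
\max(g,\bar g)=\max(g^++\bar g^-,\ \bar g^++g^-)-(g^-+\bar g^-).
$$

The output becomes $V^+-V^-$, where each term is obtained from the $x_i^\pm$ by $O(M)$ sums and maxima.

For each term, delete the gates that do not feed its output, and introduce a variable $\xi_g\ge0$ for each remaining gate. According to the type of gate, impose $\xi_g\ge\pm x_i$, or $\xi_g\ge\xi_{g'}+\xi_{g''}$, or both $\xi_g\ge\xi_{g'}$ and $\xi_g\ge\xi_{g''}$. The term equals

$$
\min\{\xi_{\rm out}:A\xi\ge Fx,\ \xi\ge0\}=\max\{(Fx)^\top\lambda:A^\top\lambda\le e_{\rm out},\ \lambda\ge0\}.
$$

Both programs are strictly feasible: let $\xi$ and $\lambda$ increase rapidly along the circuit, with $\xi$ large and $\lambda$ small. Hence both have nonempty bounded solution sets.

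Use the primal program for $V^+$ and the dual program, with its objective negated, for $-V^-$. Add slack variables, which makes the rows independent, and place the two programs side by side. The data have $O(M)$ nonzero entries, all integers of modulus at most 2. □

Define

$$
b_j:=|\ell_{j-1}|-2|\ell_j|+|\ell_{j+1}|=2\max\{0,\ 2^{-m}|x_1|-|\ell_j(x)|\}.
$$

Let $J'$ be the set of even indices in $J$ or the set of odd ones, and let $j_0=\min J'$. The next lemma uses the familiar folding construction; see, e.g., [Tel16].

**Lemma 5 (Boolean Sums)** *There is a bijection $\omega:J'\to\{0,1\}^{m-1}$ with the following property. For a Boolean circuit $\chi$ with $M$ gates (NOT and binary AND, OR), put*

$$
V_\chi:=\sum_{j\in J'}\chi(\omega(j))\,b_j.
$$

*Then a max-circuit for $2^mV_\chi$ with $O(m+M)$ gates can be constructed in polynomial time.*

*Proof* Compute $u=\max(x_1,0)$, $y=2^mx_2+(1-j_0)u$, and

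$$
z_{m-1}=y-2^{m-1}u,\qquad z_{i-1}=2^{i-1}u-|z_i|\quad(i=m-1,\dots,1),\qquad\theta=u-|z_0|.
$$

Let $x_1>0$. Then $2^mb_j$ equals $2\operatorname{dist}(y,2u\mathbb Z)$ if $y\in((j-j_0)u,(j-j_0+2)u)$, and vanishes otherwise. Each step of the recursion folds $[-2^iu,2^iu]$ onto $[-2^{i-1}u,2^{i-1}u]$ and maps complement into complement.

Consequently, the signs of $z_1,\dots,z_{m-1}$ are constant on each of these $2^{m-1}$ intervals and distinguish them. They define $\omega(j)$, with positive meaning true. On the intervals, $|z_i|\ge\operatorname{dist}(y,2u\mathbb Z)=\theta$ for $i\ge1$. Elsewhere $\theta\le0$.

Run $\chi$ on $z_1,\dots,z_{m-1}$, replacing AND, OR and NOT by minimum, maximum and negation. On the intervals, the output $Z$ has the sign of the truth value and $|Z|\ge\theta$. Thus $Y(x)=2\max\{0,\min(\theta,Z)\}$ equals $2^mV_\chi(x)$ for $x_1>0$, and vanishes for $x_1\le0$. Since $V_\chi$ is even and vanishes for $x_1=0$, we have $2^mV_\chi(x)=Y(x)+Y(-x)$. □

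## 5 Failure of gradient consistency and spurious local minimizers

We now combine Sections 3 and 4. The last step of the proof is a weighted form of the isolation argument of [VV86]. It uses two standard facts. If $\mathsf T$ is a uniformly random Toeplitz matrix over $\mathbb F_2$ and $\mathsf b$ is an independent uniform vector, the values of $\omega\mapsto\mathsf T\omega+\mathsf b$ are uniform and pairwise independent [MNT93]. If both dimensions are $O(m)$, fast polynomial multiplication [Sch77] gives an explicit Boolean circuit for this map with $O(m\log^2m)$ gates.

**Theorem 1 (Lower Bound for Decomposable Smoothing)** *Assume that $\mathrm{NP}\not\subset\mathrm{P/poly}$. Let $n\ge2$, $0<\alpha\le1$ and $0\le\kappa<3\alpha/2$, and take any scheme of order $\kappa$. For infinitely many $k$, there are a program (1) and a point $x\in\mathbb B$ such that:*

*(i) The program has at most three equiprobable scenarios, each of size at most $k^\alpha/\log k$, and $f$ is convex.*

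*(ii) $\operatorname{dist}(\nabla f^\varepsilon(x),\partial_\infty f)\ge1$.*

*In particular, the scheme is not consistent with exponent $\alpha$.*

*Proof* Suppose instead that for all large $k$, all programs satisfying (i), and all $x\in\mathbb B$,

$$
\operatorname{dist}(\nabla f^\varepsilon(x),\partial_\infty f)<1.\tag{9}
$$

We use scenarios that depend only on $x_1,x_2$, and restrict their smoothings to that plane. We shall decide satisfiability of Boolean formulas with $\nu$ variables and at most $\nu$ gates by circuits of size polynomial in $\nu$.

Fix an integer $c\ge2$ with $\max(1,\kappa/\alpha)<3/2-1/(2c)$. For large $\nu$, put

$$
d=\nu^c,\qquad m=d^2,\qquad k=\lceil(m\log^4m)^{1/\alpha}\rceil,\qquad\Lambda=2^{13m}.
$$

Every scenario below has size at most $N=O(m\log^2m)\le k^\alpha/\log k$.

*Step 1: many large second differences.* Let $H_j$ be $1/\Lambda$ times the smoothing of the scenario (3) with value $\Lambda|\ell_j|$. By (9), $\nabla H_j$ is within $1/\Lambda$ of the segment with ends $\pm(-t_j,1)$. Together with (S1) and (S2), this gives (4) with

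$$
a=2^{CN-k}\le2^{-2m},\qquad L=2^{C(N+k^\kappa)+k}.
$$

We have $\log(aL)\le m^{\max(1,\kappa/\alpha)+o(1)}$, whereas $d^3/\nu=m^{3/2-1/(2c)}$. By Proposition 1, condition (6) fails. So there are distinct $x,x'\in\frac12\mathbb B$ for which more than $2^\nu$ of the numbers

$$
\beta_j:=\frac{B_j(x')-B_j(x)}{\|x'-x\|}
$$

exceed $\tau$ in modulus.

The gradients $\nabla B_j$ are $O(1)$ in norm and $4L$-Lipschitz. If $\|x'-x\|<\tau/(16L)$, extend the segment to that length. This changes each $\beta_j$ by at most $\tau/4$. Rounding both points to $O(m+\log L)$ bits then changes it by at most another $\tau/4$.

We obtain rational $x,x'\in\mathbb B$ and a parity class $J'$ in which $|\beta_j|\ge\tau/2$ for at least $2^{\nu-1}$ indices. These data and $k$ depend only on $\nu$ and have polynomial length. They are built into the circuit.

*Step 2: approximate additivity.* Suppose that $V=V'+V''$, and that $\Lambda V$, $\Lambda V'$, $\Lambda V''$ and $-\Lambda V$ are the value functions of scenarios $P,P',P'',P^-$ of size at most $N$. Denote the smoothings of the first three, divided by $\Lambda$, by $\hat V,\hat V',\hat V''$. The equiprobable programs $(P,P^-)$ and $(P',P'',P^-)$ both have $f\equiv0$. Hence (9) yields

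$$
\|\nabla\hat V-\nabla\hat V'-\nabla\hat V''\|\le5/\Lambda\quad\text{on }\mathbb B.\tag{10}
$$

Let $\chi$ have $O(m\log^2m)$ gates. Split $V_\chi$ recursively according to the successive bits of $\omega(j)$. Testing a prefix takes $O(m)$ gates, so by Lemmas 4 and 5 we can apply (10) at every split. Each leaf is $0$ or some $b_j$. For the leaves, apply (10) to $0=0+0$ and to

$$
b_j=(|\ell_{j-1}|-|\ell_j|)+(|\ell_{j+1}|-|\ell_j|),\qquad|\ell_{j\pm1}|=(|\ell_{j\pm1}|-|\ell_j|)+|\ell_j|.
$$

Adding these $O(2^m)$ estimates gives

$$
\Big\|\nabla\hat V_\chi-\sum_{j\in J'}\chi(\omega(j))\nabla B_j\Big\|=O(2^{-12m})\quad\text{on }\mathbb B.
$$

Integrate from $x$ to $x'$. By (S3), two evaluations of $\hat V_\chi$ compute

$$
\Sigma(\chi):=\sum_{j\in J'}\chi(\omega(j))\beta_j
$$

in polynomial time, with error $O(2^{-12m})$.

*Step 3: isolation.* Given a formula $\Phi$, choose $r$ uniformly in $\{0,\dots,2m\}$, and a random affine Toeplitz map from $\{0,1\}^{m-1}$ to $\{0,1\}^{\nu+r}$. Let $\chi(\omega)=1$ exactly when the first $\nu$ bits of the image of $\omega$ satisfy $\Phi$ and the other $r$ bits vanish. If $\Phi$ is unsatisfiable, then $\Sigma(\chi)=0$.

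Suppose $\Phi$ is satisfiable. Sort the numbers $|\beta_j|$, $j\in J'$, as $\gamma_1\ge\gamma_2\ge\cdots$, and choose $K\ge2^{\nu-1}$ maximizing $K\gamma_K$. Then

$$
\gamma_K\ge2^{-m}\tau,\qquad\sum_{i>K}\gamma_i\le K\gamma_K\sum_{K<i\le2^{m-1}}\frac1i\le mK\gamma_K.
$$

For fixed $r$, the indices are selected pairwise independently with a common probability $\pi$, which halves when $r$ increases by one. For $r=0$ it is at least $2^{-\nu}\ge1/(2K)$, and for $r=2m$ it is at most $4^{-m}$. So some $r$ gives $1/(16mK)\le\pi\le1/(8mK)$.

Fix this $r$, and condition on the selection of a given one of the first $K$ indices. Another of these indices is selected with probability at most $1/8$. The selected $\gamma_i$ with $i>K$ have expected sum at most $\gamma_K/8$, so their sum exceeds $\gamma_K/2$ with probability at most $1/4$. With conditional probability at least $1/2$, neither happens, and then

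$$
|\Sigma(\chi)|\ge\gamma_K/2\ge2^{-11m-1}.
$$

These $K$ events are disjoint, so their union has probability at least $K\pi/2\ge1/(32m)$.

Step 2 distinguishes this outcome from $\Sigma(\chi)=0$. We thus have a test with one-sided error and success probability at least $1/(32m(2m+1))$. Repeating it and fixing the random bits, as in [Adl78], gives circuits of polynomial size for satisfiability. This is a contradiction.

Finally, for $N\le k^\alpha/\log k$ the number $\eta$ in (2) tends to zero, so (ii) excludes (2). □

The proof uses (S1) and (S2) only for the two-variable scenarios (3). The inconsistency it finds also produces false local solutions of the master problem.

**Corollary 1 (Spurious Local Minimizers)** *For the programs in Theorem 1 with $k$ large, there are a linear first-stage cost $c^\top z$ and a segment $X\subset2\mathbb B$ with the following property. The problem $\min_{z\in X}c^\top z+f(z)$ is convex, but its smoothed version has a local minimizer whose true objective value exceeds the optimal value by at least $1/2$.*

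*Proof* By separation, there are a unit vector $u$ and a number $\gamma$ such that $u^\top\xi\ge\gamma$ for all $\xi\in\partial_\infty f$ and $u^\top\nabla f^\varepsilon(x)\le\gamma-1$. Take $c=(1/2-\gamma)u$ and $X=[x-u,x+u]$.

Along $u$, the true objective has slope at least $1/2$ everywhere, and the smoothed objective has slope at most $-1/2$ at $x$. Since $2^{CN}\varepsilon\to0$, the smoothed objective is larger at $x+u$ than at $x$. It therefore has a local minimizer strictly between these points. There the true objective exceeds its value at $x-u$ by at least $1/2$. □

## 6 A consistent scheme with quasi-polynomial curvature

The curvature restriction in Theorem 1 cannot be dropped. To show this, we average $v_P$ over exponentially many shifts, arranged as a Cantor set so thin that the average can be computed by pruning a tree. The direction of the shifts is the classical lexicographic one; compare [Nes05b].

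Let $\alpha\in(0,1]$ be rational, and put

$$
g=\lceil k^\alpha\rceil,\qquad\theta=2^{-3(n+1)g},\qquad\mathbf t=(\theta,\theta^2,\dots,\theta^n),\qquad r_i=\varepsilon\theta^{(n+1)i}.
$$

For $\omega\in\{0,1\}^i$, define $\xi_\omega=\sum_{l=1}^i\omega_lr_{l-1}\mathbf t$. Note that $\|\xi_\omega\|\le\varepsilon$. Let $K_\omega(x)$ be the cube $x+\xi_\omega+[-r_i,r_i]^n$. It contains the cubes of all extensions of $\omega$. Let $\mathcal H$ be the union of all hyperplanes with integer coefficients of modulus at most $2^g$.

**Lemma 6 (Few Cubes Meet a Kink)** *If $n\le g$, then for every $x$ and $i$ at most $n$ of the cubes $K_\omega(x)$, $\omega\in\{0,1\}^i$, meet $\mathcal H$.*

*Proof* Suppose that $n+1$ cubes meet hyperplanes $a_\omega^\top z=b_\omega$. Pass to a minimal linearly dependent subfamily of the normals, which has at least two members. By Cramer's rule, $\sum c_\omega a_\omega=0$ for integers with $0<|c_\omega|\le n!\,2^{ng}$.

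Put $M=n(n+1)!\,2^{(n+1)g}$, so that $M\le2^{2(n+1)g}\le1/(4\theta)$. Each $|a_\omega^\top(x+\xi_\omega)-b_\omega|$ is at most $n2^gr_i$. Forming the combination with coefficients $c_\omega$ eliminates $x$ and gives

$$
\Big|-\sum_\omega c_\omega b_\omega+\sum_{l=1}^i\sum_{e=1}^nr_{l-1}\theta^e\Big(\sum_\omega c_\omega\omega_la_\omega\Big)_e\Big|\le Mr_i.
$$

The coefficients of $1$ and of the numbers $r_{l-1}\theta^e$ are integers of modulus at most $M$. List these numbers in decreasing order, followed by $r_i$. Each is at most $\theta$ times its predecessor, so the first nonzero coefficient would violate the inequality.

Hence $\sum_{\omega:\,\omega_l=1}c_\omega a_\omega=0$ for every $l$. Choosing a position $l$ where two of the words differ contradicts minimality. □

We also need a local smoothing at the finest scale $r:=r_g$. Recall that a primal and dual feasible basis of a solvable linear program can be found in polynomial time [Meg91].

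**Lemma 7 (Local Smoothing)** *For a scenario of size $N$ there is a $C^2$ function $\tilde v_P$ such that, on $[-3,3]^n$,*

$$
|\tilde v_P-v_P|\le2^{O(N)}r,\qquad\|\nabla\tilde v_P\|\le2^{O(N)},\qquad\|\nabla^2\tilde v_P\|\le2^{O(N)}/r.
$$

*Its value and gradient at a rational point are computed exactly from $n+1$ linear programs. If $N\le g$ and $v_P$ is a single polynomial on $x+[-r,r]^n$, then $\tilde v_P=v_P$ near $x$.*

*Proof* Take a 1-periodic, $C^2$, rational piecewise polynomial $\psi$ with values in $[0,1]$ that vanishes near $\frac12+\mathbb Z$ and equals 1 at distance at least $1/(2n+2)$ from this set. We can arrange that $|\psi'|=O(n)$ and $|\psi''|=O(n^2)$. For $j=0,\dots,n$, put

$$
\psi_j(x)=\prod_{e=1}^n\psi\Big(\frac{x_e}r-\frac j{n+1}\Big),\qquad\phi_j=\frac{\psi_j}{\psi_0+\dots+\psi_n}.
$$

Each coordinate produces a factor below 1 for at most one $j$, so some $\psi_j(x)$ equals 1.

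Let $z_j(x)$ be a nearest point of the grid $r(\mathbb Z^n+\frac j{n+1}\mathbf 1)$. It is locally constant on the support of $\psi_j$. Let $\pi_j$ be the polynomial of the basis that a fixed algorithm returns at $z_j(x)+r\mathbf t$. Define $\tilde v_P=\sum_j\phi_j\pi_j$.

By Section 2.1, $|\pi_j(x)-v_P(x)|\le2^{O(N)}r$. The first and second derivatives of the $\phi_j$ sum to zero, and are bounded by $n^{O(1)}/r$ and $n^{O(1)}/r^2$ up to absolute constants. The three estimates follow.

Now let $N\le g$. For a hyperplane $a^\top z=b$ of $\mathcal H$, we have $a^\top z_j-b\in\frac r{n+1}\mathbb Z$ and $0<|a^\top\mathbf t|<1/(n+1)$. Thus $z_j+r\mathbf t\notin\mathcal H$, and $\pi_j=v_P$ near that point. For arguments near $x$, that point is interior to $x+[-r,r]^n$. This proves the last assertion. □

**Theorem 2 (A Consistent Decomposable Scheme)** *For every $n\ge1$ and every rational $\alpha\in(0,1]$, there is a scheme of order $2\alpha$ that is consistent with exponent $\alpha$, for any number of scenarios. Its value and gradient at a rational point are computed exactly by solving $O(nk^\alpha+n^2)$ linear programs of polynomial bit length per scenario.*

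*Proof* For a scenario of size $N$, define

$$
\sigma_P^\varepsilon(x)=2^{-g}\sum_{\omega\in\{0,1\}^g}\tilde v_P(x+\xi_\omega)\quad\text{if }N\le g,
$$

and $\sigma_P^\varepsilon=\tilde v_P$ otherwise. Since $r=\varepsilon2^{-3(n+1)^2g^2}$, Lemma 7 gives (S1) and (S2) with $\kappa=2\alpha$.

To evaluate the sum, traverse the binary tree of words from its root. At a word $\omega$, compute a primal and dual feasible basis $\mathcal B$ for the parameter $x+\xi_\omega$, and test whether $K_\omega(x)\subset R_{\mathcal B}$.

If the test succeeds, Lemma 7 shows that $\tilde v_P=\pi_{\mathcal B}$ near $x+\xi_{\omega'}$ for every leaf $\omega'$ below $\omega$. The contribution of these leaves, and its gradient, follow from the first two moments of the remaining independent bits. If the test fails, visit both children, or evaluate $\tilde v_P$ directly when $\omega$ is a leaf.

The test can fail only if $K_\omega(x)$ meets $\mathcal H$. By Lemma 6, we visit at most $1+2ng$ words and evaluate at most $n$ leaves directly. This proves (S3) and the count of linear programs.

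Consider now a program whose scenarios have size at most $N\le g$. For all but $n$ leaves, the cube $K_\omega(x)$ avoids $\mathcal H$, and every $v_{P_s}$ is a polynomial on it. At these leaves,

$$
\sum_sp_s\nabla\tilde v_{P_s}(x+\xi_\omega)=\nabla f(x+\xi_\omega)\in\partial_\varepsilon f(x).
$$

The other leaves have total weight at most $n2^{-g}$. Therefore

$$
\operatorname{dist}\big(\nabla f^\varepsilon(x),\partial_\varepsilon f(x)\big)\le2^{O(N)-g}.
$$

For $N>g$ the same estimate holds because all gradients involved are at most $2^{O(N)}$. Since $\varepsilon\le2^{-g}$ and $g\ge k^\alpha$, (2) follows. □

Unlike the method of [BSS21], this scheme does not produce a smooth solution mapping. It also works with numbers of $O(k+n^2k^{2\alpha})$ additional bits, and we make no claim about its practical efficiency.
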